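# Parallel-Correctness Transfer under Bounded Replication

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel-correctness transfers from a conjunctive query $Q$ to a conjunctive query $Q'$ if every data distribution that supports the one-round evaluation of $Q$ also supports that of $Q'$. Deciding transfer is known to be $\Pi_3^p$-complete, and NP-complete for full queries. These bounds rely on counterexamples that broadcast almost all data. We show that limiting replication makes the problem much harder. If each fact may be sent to at most $r$ nodes, transfer is PSPACE-complete for $r=1$ and coNEXPTIME-complete for every fixed $r\ge2$. The lower bounds use relations of unbounded arity, but hold for full acyclic queries in which no relation name occurs more than twice. For full queries, we also classify every fixed subset-closed family of permitted replica sets: transfer is in PTIME or complete for NP, PSPACE or coNEXPTIME. Finally, for full queries and fixed $r$, transfer is in PTIME if the arity is bounded or $Q$ has no self-joins.

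## 1 Introduction

Moving data between servers is among the most expensive steps of parallel query processing. One-round algorithms such as Hypercube [2, 3] move it only once: they distribute the input, evaluate the query at every server, and return the union of the local results. For a sequence of queries, one would like to keep the data where it is for as long as possible.

Ameloot, Geck, Ketsman, Neven and Schwentick [1] formalized when this is safe. They call a query *parallel-correct* under a distribution policy if one-round evaluation always gives the right answer. Parallel-correctness *transfers* from $Q$ to $Q'$ if every policy that works for $Q$ also works for $Q'$. For conjunctive queries (CQs), they proved that transfer is $\Pi_3^p$-complete, and NP-complete if $Q$ is full. They asked whether restricted classes of policies could make the problem tractable.

Their upper bounds come from a normal form for counterexamples. If transfer fails, it fails for a policy with $m$ nodes that sends all but $m$ facts to every node, where $m$ is at most the number of atoms of $Q'$. Many systems, however, store only a fixed number of copies of each fact. Under such a limit, transfer holds for more pairs of queries, and the known test rejects reuse that is in fact safe.

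In this paper, we determine how far the results of [1] extend to this setting. We first show that the $m$-fold replication in the normal form cannot be reduced. Our main result is that, with at most $r$ copies per fact, transfer is PSPACE-complete for $r=1$ and coNEXPTIME-complete for each fixed $r\geq2$. Hardness requires unbounded arity in our reductions. It holds even if both queries are full and acyclic, $Q$ uses each relation name at most twice, and $Q'$ has two variables and $r+1$ atoms. For $r\ge2$, the NP upper bound for full queries thus fails unconditionally.

The result is part of a classification of *placement schemes*, which specify the sets of nodes that may hold the copies of a fact. For full queries, a simple combinatorial property of the scheme determines the complexity. Suppose, for instance, that each fact has at most two copies, which must lie on adjacent nodes of a fixed graph. Then transfer for full queries is in PTIME if the graph is triangle-free, and coNEXPTIME-complete otherwise.

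We also give a positive answer to the question of [1]. For full queries of bounded arity, every fixed bound on replication lowers the complexity from NP-complete to PTIME.

Work following [1] has treated bag semantics [12] and negation [9]. The coNEXPTIME lower bound in [9] concerns parallel-correctness under a given policy and depends on negation. Closest to our setting are the distribution constraints of Geck, Neven and Schwentick [10]. Their data-full fragment, for which implication is EXPTIME-complete, can express parallel-correctness of full CQs and the absence of replication. A limit of two or more copies calls for a disjunction of equalities, which that formalism does not provide.

Our proofs connect transfer with *no-rainbow colourings* of hypergraphs [14]. The hypergraphs that arise are infinite. Klin, Kopczyński, Ochremiak and Toruńczyk [13] showed that finite-template constraint satisfaction becomes exponentially harder on definable infinite instances, and our coNEXPTIME upper bound adapts their use of order-invariant solutions. The main difficulty in the lower bound is that the hypergraph must consist of *all* valuations of a *single* CQ, without constants, inequalities or union.

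**Outline.** Section 2 contains the definitions. Section 3 characterizes transfer under placement schemes and states the classification. Section 4 treats the tractable cases, and Section 5 concludes. The remaining proofs for Section 3 are given in full in the appendix.

## 2 Definitions

**Queries and valuations.** We use the framework of [1]. Data values come from a countably infinite set $\mathbf{dom}$, which we identify with the natural numbers. CQs have nonempty bodies, contain no constants, and are evaluated under set semantics. A CQ is *full* if its head contains all its variables. The schema is part of the input. We do not require $Q$ and $Q'$ to have heads of equal arity; in our reductions this can be arranged by repeating a variable.

A *valuation* $V$ for $Q$ maps the variables of $Q$ to $\mathbf{dom}$. We write $V(Q)$ for the set of facts obtained from the body of $Q$. The valuation is *minimal* if no valuation $W$ with the same head fact satisfies $W(Q)\subsetneq V(Q)$. Minimality is preserved by injective renamings of data values. A CQ is *strongly minimal* if it has only minimal valuations. Full CQs and CQs without self-joins are strongly minimal [1, Lemma 4.8].

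A set of facts is *covered* (by $Q$) if it is contained in $V(Q)$ for some minimal valuation $V$.

**Policies and parallel-correctness.** A *distribution policy* $P$ maps every fact to a subset of a finite, nonempty set of *nodes*. A set of facts *meets* at a node $\kappa$ if $\kappa\in P(f)$ for each of its facts $f$. A query $Q$ is *parallel-correct* under $P$ if every finite instance $I$ satisfies
$$Q(I)=\bigcup_\kappa Q(\{f\in I\mid \kappa\in P(f)\}).$$
By [1, Lemma 3.4], a CQ $Q$ is parallel-correct under $P$ if and only if

**(C1)** every set covered by $Q$ meets at some node.

By [1, Lemma 4.2], parallel-correctness transfers from $Q$ to $Q'$ under arbitrary policies if and only if

**(C2)** $V'(Q')$ is covered by $Q$, for every minimal valuation $V'$ for $Q'$.

Deciding (C2) is $\Pi_3^p$-complete, and NP-complete for strongly minimal $Q$ [1, Theorems 4.3 and 4.7].

**Placement schemes.** We restrict policies as follows.

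**Definition 2.1.** A *placement scheme* $\mathcal S$ is a family of finite sets of nodes that is closed under subsets and contains a nonempty set. An *$\mathcal S$-policy* is a policy with $P(f)\in\mathcal S$ for all $f$. Parallel-correctness *transfers from $Q$ to $Q'$ under $\mathcal S$* if $Q'$ is parallel-correct under every $\mathcal S$-policy under which $Q$ is.

The *rank* of $\mathcal S$ is the supremum of the sizes of its members. A scheme of finite rank $r$ is *hollow* if it contains all $r$-element subsets of some set of $r+1$ nodes.

**Example 2.2.** The scheme $\mathcal R_r$ of all sets of at most $r$ nodes is hollow. A graph with at least one edge yields a scheme of rank 2, consisting of its edges, its vertices and the empty set. This scheme is hollow exactly if the graph has a triangle. ∎

## 3 Transferability under Placement Schemes

We first characterize transfer and then turn to its complexity. We need the following form of a well-known Helly-type observation.

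**Lemma 3.1.** Let $N_0,\dots,N_k$ be sets of size at most $r$ with empty intersection. Let $\kappa_0,\dots,\kappa_k$ satisfy $\kappa_j\in N_i$ for all $i\ne j$. Then the $\kappa_j$ are distinct and $k\le r$. If $k=r$, then $N_i=\{\kappa_j\mid j\ne i\}$ for all $i$.

*Proof.* Since the intersection is empty, $\kappa_j\notin N_j$. But $\kappa_i\in N_j$ for $i\ne j$. So the $\kappa_j$ are distinct, and each $N_i$ contains $k$ of them. ∎

Fix $r\ge1$ and let $K=\{0,\dots,r\}$. A *colouring* maps all facts to $K$. A set is *rainbow* if all $r+1$ colours occur in it. A colouring is *admissible* for $Q$ if no set covered by $Q$ is rainbow. Continuing the numbering of [1], we consider two conditions.

**(C4)** For every minimal valuation $V'$ for $Q'$, every subset of $V'(Q')$ with at most $r$ facts is covered by $Q$.

**(C5)** For every minimal valuation $V'$ for $Q'$, no colouring admissible for $Q$ makes $V'(Q')$ rainbow.

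**Lemma 3.2.** For CQs $Q$ and $Q'$, transfer under $\mathcal S$ is equivalent to

- (C2), if $\mathcal S$ has infinite rank;
- (C4), if $\mathcal S$ has finite rank $r$ and is not hollow;
- (C4) and (C5), if $\mathcal S$ has finite rank $r$ and is hollow.

*Proof.* (only-if) Let $V'$ be minimal for $Q'$. Suppose that $\{f_1,\dots,f_k\}\subseteq V'(Q')$ is not covered and that $k$ is at most the rank. Choose $N=\{\kappa_1,\dots,\kappa_k\}\in\mathcal S$ of size $k$. As in [1], send $f_i$ to $N\setminus\{\kappa_i\}$ and all other facts to $N$. Every covered set omits some $f_i$ and hence meets at $\kappa_i$, whereas $V'(Q')$ meets nowhere. By (C1), transfer fails. This proves the necessity of (C2) and (C4), respectively.

Now let $\mathcal S$ be hollow, and identify the $r+1$ witnessing nodes with $K$. Suppose that an admissible colouring $\chi$ makes $V'(Q')$ rainbow. Under the $\mathcal S$-policy $P(f)=K\setminus\{\chi(f)\}$, a set meets somewhere exactly if it is not rainbow. Again, transfer fails.

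(if) Condition (C2) suffices for all policies, so let the rank $r$ be finite. Assume that (C4) holds but transfer fails for an $\mathcal S$-policy $P$. We show that $\mathcal S$ is hollow and that (C5) fails.

For some minimal $V'$, the set $V'(Q')$ meets nowhere. Let $F=\{f_0,\dots,f_k\}$ be an inclusion-minimal subset that meets nowhere. By (C1), $F$ is not covered, so (C4) gives $k\ge r$. Each $F\setminus\{f_j\}$ meets at some node $\kappa_j$. By Lemma 3.1, $k=r$ and $P(f_i)=\{\kappa_j\mid j\ne i\}$. Thus $\mathcal S$ is hollow.

Let $\mu$ map each $\kappa_j$ to $j$ and all other nodes to $0$. For every fact $f$, choose $\chi(f)\in K\setminus\mu(P(f))$, which is possible as $|P(f)|\le r$. A covered set meets at some node $\kappa$ and therefore lacks the colour $\mu(\kappa)$. So $\chi$ is admissible. Since $\chi(f_i)=i$, condition (C5) fails. ∎

**Example 3.3.** Consider the full CQs
$$\begin{aligned}
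Q:&\quad H(x,y_1,\dots,y_r)\leftarrow R(x,y_1),\dots,R(x,y_r),S(x),\\
Q':&\quad H(x,y_0,\dots,y_r)\leftarrow R(x,y_0),\dots,R(x,y_r).
\end{aligned}$$
Condition (C4) holds for rank $r$. If $\{R(a,b_0),\dots,R(a,b_r)\}$ is rainbow, then one of its facts has the colour of $S(a)$. Replacing that fact by $S(a)$ gives a covered rainbow set. Hence (C5) holds too, and parallel-correctness transfers under $\mathcal R_r$.

It does not transfer under $\mathcal R_{r+1}$, because no set of $r+1$ distinct $R$-facts is covered. Thus counterexamples exist, but each sends some fact to at least as many nodes as $Q'$ has atoms. The replication used in [1] is therefore optimal.

The atom $S(x)$ is essential, although $Q'$ does not mention $S$. Without it, every colouring is admissible and transfer fails under $\mathcal R_r$. ∎

For a fixed scheme $\mathcal S$, we study the following problem.

> **PC-Trans($\mathcal S$)**
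>
> **Input:** CQs $Q$ and $Q'$
>
> **Question:** Does transfer from $Q$ to $Q'$ hold under $\mathcal S$?

**Theorem 3.4.** For every fixed placement scheme $\mathcal S$, and with no bound on the arity, PC-Trans($\mathcal S$) has the following complexity.

| Scheme | Full CQs | Arbitrary CQs |
|---|---|---|
| infinite rank | NP-complete | $\Pi_3^p$-complete |
| finite rank, not hollow | in PTIME | in $\Pi_3^p$ |
| hollow, rank $r=1$ | PSPACE-complete | PSPACE-complete |
| hollow, rank $r\ge2$ | coNEXPTIME-complete | coNEXPTIME-complete |

In the last two rows, hardness holds even if both queries are full and acyclic, each relation name occurs at most twice in $Q$, and $Q'$ has two variables, $r+1$ atoms and no self-joins.

*Proof.* The first row follows from Lemma 3.2 and [1]; see Remark 4.3 for hardness when both queries are full. The other upper bounds are Propositions A.1–A.3. The lower bounds follow from Lemma A.4 together with Propositions A.5 and A.6. ∎

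The idea behind the last row is that the bound on replication can be used to copy information. Suppose that certain valuations already force a fact onto $r$ nodes. Then every further valuation requiring this fact must be evaluated at one of those nodes. A failure of $Q'$ singles out $r+1$ nodes. The reduction copies them to every position of an exponentially large grid, where they serve as colours that encode a tiling.

**Corollary 3.5.** For $r\ge2$, PC-Trans($\mathcal R_r$) is not in NP, even for full acyclic CQs of unbounded arity.

*Proof.* Otherwise coNEXPTIME $\subseteq$ NP. Then NEXPTIME $\subseteq$ coNP $\subseteq$ coNEXPTIME $\subseteq$ NP, contradicting the nondeterministic time hierarchy theorem. ∎

## 4 Tractable Cases

The hard instances of Theorem 3.4 have $r+1$ atoms in $Q'$, two occurrences of relation names in $Q$, and unbounded arity. For full queries, none of these three parameters can be lowered without making the problem tractable.

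**Theorem 4.1.** Fix a scheme $\mathcal S$ of finite rank $r$ and a number $a\geq1$. For strongly minimal CQs $Q$ and $Q'$, PC-Trans($\mathcal S$) is in PTIME under each of the following restrictions:

1. $Q'$ has at most $r$ atoms;
2. $Q$ has no self-joins;
3. all input relations have arity at most $a$.

For the third case, we show that the node evaluating a valuation can be chosen by inspecting a constant number of variables. Let $C$ be a finite, nonempty set of values. A *decision tree* $t$ queries variables of $Q$, branches on their values in $C$, and outputs an element of $K$. It thus assigns a value $t(V)$ to each valuation $V$ into $C$.

The next lemma extends to $r+1$ colours the classical argument that bounds decision tree depth by certificate complexity [4].

**Lemma 4.2.** Let $Q$ be strongly minimal, with input relations of arity at most $a$, and let $\chi$ be admissible for $Q$. There is a decision tree $t$ of depth at most $r(r+1)a^2$ such that, for every valuation $V$ into $C$, the colour $t(V)$ does not occur in $V(Q)$.

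*Proof.* A *$j$-term* assigns values from $C$ to the variables of one atom of $Q$, so that the resulting fact has colour $j$. A term is *alive* if it agrees with the answers obtained so far. Its *open* variables are those not yet queried.

The tree works in rounds. If some colour has no live term, it outputs that colour. Otherwise, it chooses a maximal collection of live terms with distinct colours and pairwise disjoint sets of open variables. It then queries all their open variables.

The chosen terms extend to a common valuation, which is minimal. By admissibility, some colour $j$ is not represented among them. So a round has at most $ra$ queries. By maximality, every live $j$-term has an open variable that is queried in this round.

For each colour, take the largest number of open variables of a live term, and add up these numbers. The sum is initially at most $(r+1)a$. It is positive whenever a round starts, and it decreases between consecutive rounds. Hence there are at most $(r+1)a$ rounds. ∎

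*Proof of Theorem 4.1.* Condition (C4) can be tested in polynomial time by Proposition A.1. By Lemma 3.2, it remains to decide (C5), assuming (C4).

(1) A rainbow set has at least $r+1$ facts, so (C5) holds.

(2) Each covered fact matches exactly one atom of $Q$ and so determines a partial valuation. A set of such facts is covered exactly if these partial valuations are pairwise compatible. For $r\ge2$, (C4) therefore implies (C2), and hence (C5).

For $r=1$, let $Z$ be the set of variables that occur in all atoms of $Q$. The facts of a covered set induce the same values on $Z$. So a colouring is admissible if the colour of each covered fact depends only on these values.

Conversely, two valuations that agree on $Z$ can be transformed into each other by changing one variable outside $Z$ at a time. Each step preserves a fact. An admissible colouring thus gives the same colour to all facts of both valuations.

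Consequently, (C5) holds exactly if, for every $V'$, all facts of $V'(Q')$ induce the same values on $Z$. It suffices to check one injective $V'$.

(3) Let $C=\{1,\dots,(r+1)a\}$. Enumerate all tuples $(f_0,\dots,f_r)$ of distinct facts obtained from $r+1$ atoms of $Q'$ by a common assignment into $C$. There are polynomially many. By renaming values, (C5) fails exactly if, for one of these tuples, some admissible $\chi$ satisfies $\chi(f_i)=i$ for all $i$.

For a decision tree $t$ and a fact $f$ over $C$, let
$$t[f]=\{t(V)\mid V\text{ maps into }C\text{ and }f\in V(Q)\}.$$
Call $t$ *good* if $t[f]\ne K$ for all $f$, and $i\notin t[f_i]$ for all $i$. If $\chi$ exists, the tree of Lemma 4.2 is good, because $\chi(f)\notin t[f]$.

Conversely, let $t$ be good. Choose $\chi(f)\notin t[f]$ for all facts over $C$, with $\chi(f_i)=i$. Extend $\chi$ by $\chi(f)=\chi(\pi(f))$, where $\pi:\mathbf{dom}\to C$ is the identity on $C$. Then every $V(Q)$ lacks the colour $t(\pi\circ V)$, so $\chi$ is admissible.

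Trees of depth at most $r(r+1)a^2$ have constant size, so there are polynomially many. Each set $t[f]$ is computed by checking every branch of $t$ against every atom of $Q$. We can therefore search for a good tree in polynomial time. ∎

**Remark 4.3.** Without a bound on replication, transfer for full queries is NP-hard already for unary relations. Given a hypergraph with nonempty edges, let $Q$ have an atom $U_e(x_v)$ for every edge $e$ and $v\in e$. Let $Q'$ have the atoms $U_e(w_0)$ and $U_e(w_1)$ for every $e$. Then (C2) holds exactly if the vertices can be 2-coloured with no monochromatic edge, which is NP-complete [8, problem SP4]. Both queries are acyclic. So NP-hardness also holds for acyclic queries of bounded arity, a case left open in the arXiv version of [1]. ∎

## 5 Conclusions

Without limits on replication, a counterexample to transfer has to treat only a few facts specially and can broadcast the rest. With a limit, its choices for all facts interact. For unbounded arity and two or more copies, this raises the complexity to coNEXPTIME. For full queries of bounded arity, the same limit makes transfer tractable.

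Two questions remain for queries that are not strongly minimal: the exact complexity for non-hollow schemes of finite rank, and the exact complexity under a bound on both arity and replication. It would also be interesting to classify schemes that are not closed under subsets.

## Appendix A: Proofs for Section 3

### A.1 Upper bounds

**Proposition A.1.** For fixed $r$, deciding (C4) is in $\Pi_3^p$. It is in PTIME if $Q$ and $Q'$ are strongly minimal.

*Proof.* By renaming, it suffices to use as many values as the two queries have variables. Condition (C4) says that, for all $V'$ and all $F\subseteq V'(Q')$ with $|F|\le r$, one of the following exists:

- a valuation witnessing that $V'$ is not minimal;
- a valuation $V$ with $F\subseteq V(Q)$ such that no valuation witnesses that $V$ is not minimal.

This is a $\Pi_3^p$ statement.

If $Q$ is strongly minimal, the image of a covered set under any map $\mathbf{dom}\to\mathbf{dom}$ is covered. If $Q'$ is strongly minimal too, it therefore suffices to check one injective $V'$. There are polynomially many sets $F$. For each, we try all ways of assigning an atom of $Q$ to each fact, and check whether the resulting values of the variables are consistent. ∎

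**Proposition A.2.** For $r=1$, deciding (C5) is in PSPACE.

*Proof.* Call two facts adjacent if together they form a covered set. A colouring is admissible exactly if it is constant on connected components. So (C5) says that $V'(Q')$ lies in one component for each minimal $V'$.

Enumerate the minimal $V'$ up to renaming, and let $C$ be the image of $V'$. Let $D$ consist of $C$ and $n$ further values, where $n$ is the number of variables of $Q$. A path between two facts over $C$ is witnessed by minimal valuations $V_1,\dots,V_k$ in which consecutive valuations share a fact.

We may assume that all $V_i$ map into $D$. Indeed, suppose that $V_1,\dots,V_{i-1}$ do. Choose a permutation of $\mathbf{dom}$ that moves the image of $V_i$ into $D$, while fixing $C$ and, if $i>1$, the values of a fact shared with $V_{i-1}$. Apply it to $V_i,\dots,V_k$ and continue.

It remains to decide reachability in an exponentially large graph whose edges can be tested in polynomial space. This is in PSPACE by Savitch's theorem. ∎

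**Proposition A.3.** For every fixed $r$, deciding (C5) is in coNEXPTIME.

*Proof.* Guess $V'$ up to renaming, verify that it is minimal, and let $C$ be its image. Let $a$ be the maximum arity and $n$ the number of variables of $Q$. Call two facts *similar* if one results from the other by an order-preserving renaming of its values within $\mathbf{dom}\setminus C$. A colouring is *regular* if similar facts have the same colour.

We claim that every admissible $\chi$ agrees on the facts over $C$ with a regular admissible colouring. For each set $\{d_1<\dots<d_a\}\subseteq\mathbf{dom}\setminus C$, record the colours of all facts over $C\cup\{d_1,\dots,d_a\}$, replacing each $d_i$ by a placeholder for its index. There are finitely many possible records. By Ramsey's theorem, all $a$-element subsets of some infinite set $M\subseteq\mathbf{dom}\setminus C$ have the same record.

Any set of at most $a$ elements of $M$ is an initial segment of an $a$-element subset of $M$. Hence similar facts over $C\cup M$ have the same colour. Let $\chi^*(f)$ be the colour of the facts over $C\cup M$ that are similar to $f$. Every minimal valuation can be renamed into $C\cup M$, fixing $C$ and preserving the order of the other values. This preserves minimality and $\chi^*$-colours. So $\chi^*$ is admissible, which proves the claim.

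Let $D$ consist of $C$ and $\max(a,n)$ further values. A regular colouring of the facts over $D$ extends uniquely to a regular colouring of all facts. The extension is admissible exactly if no minimal valuation into $D$ yields a rainbow set. In exponential time, we can guess such a colouring, check regularity and admissibility, and check that $V'(Q')$ is rainbow. Thus failure of (C5) is in NEXPTIME. ∎

### A.2 Lower bounds

By Lemma 3.2, all hollow schemes of rank $r$ define the same problem, so we work with $\mathcal R_r$. Both reductions pass through a combinatorial problem on the Boolean cube.

#### A.2.1 From link systems to queries

Let $X$ be a finite set of variables. A *point* is a map $X\to\{0,1\}$. For a partial assignment $\alpha$, let $[\alpha]$ be the set of points extending it.

A *link* is a triple $(Z,\alpha,\beta)$, where $Z\subseteq X$ and $\alpha,\beta$ are partial assignments whose domains are disjoint from $Z$. It determines two kinds of sets:

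- its *groups* are the sets $[\gamma\cup\alpha]\cup[\gamma\cup\beta]$, for $\gamma:Z\to\{0,1\}$;
- its *cells* are the sets $[\delta]$, where the domain of $\delta$ is $Z\cup\operatorname{dom}\alpha$ or $Z\cup\operatorname{dom}\beta$.

A *link system* is a list of links in which $r+1$ entries with $Z=\emptyset$ are distinguished as *anchors*. Each anchor has one group, and we denote these groups by $A_0,\dots,A_r$.

A *schedule* is a map $c$ from points to nodes that takes at most $r$ values on every group and on every cell. It is *separating* if $c(A_0)\cap\dots\cap c(A_r)=\emptyset$. Points will represent valuations, and a schedule will say where they are evaluated.

**Lemma A.4.** From a link system, one can compute in polynomial time CQs $Q,Q'$ such that transfer under $\mathcal R_r$ fails exactly if the system has a separating schedule. The queries satisfy the restrictions in the last sentence of Theorem 3.4.

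*Proof.* As in [1], two extra variables $w_0,w_1$ stand for the Boolean values. For a partial assignment $\alpha$, let $\mathbf x_\alpha$ list its domain. Let $\mathbf w_\alpha$ result from this list by replacing each $x$ with $w_{\alpha(x)}$.

The full query $Q$ has an atom $\mathit{All}(w_0,w_1,\mathbf x)$, where $\mathbf x$ lists $X$. For each link $(Z,\alpha,\beta)$, with $\mathbf z$ listing $Z$, it uses a fresh relation name $L$ in the two atoms
$$L(w_0,w_1,\mathbf z,\mathbf x_\alpha,\mathbf w_\beta),\qquad L(w_0,w_1,\mathbf z,\mathbf w_\alpha,\mathbf x_\beta).$$
The full query $Q'$ has the atom $L(w_0,w_1,\mathbf w_\alpha,\mathbf w_\beta)$ for each anchor. Each query has an atom containing all its variables and is therefore acyclic. The other restrictions are immediate.

For a point $v$, let $V_v$ extend $v$ by $w_0\mapsto0$ and $w_1\mapsto1$. Let $\mathit{pts}(f)=\{v\mid f\in V_v(Q)\}$. For an $\mathit{All}$-fact, this set has at most one element. For a fact $f=L(0,1,\gamma,\delta,\varepsilon)$ over $\{0,1\}$, we have
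$$\mathit{pts}(f)=\begin{cases}
[\gamma\cup\alpha]\cup[\gamma\cup\beta]&\text{if }\delta=\alpha,\ \varepsilon=\beta,\\
[\gamma\cup\delta]&\text{if }\delta\ne\alpha,\ \varepsilon=\beta,\\
[\gamma\cup\varepsilon]&\text{if }\delta=\alpha,\ \varepsilon\ne\beta,\\
\emptyset&\text{otherwise.}
\end{cases}$$
For all other facts it is empty. Every group and every cell is contained in some $\mathit{pts}(f)$. Hence $c$ is a schedule exactly if $|c(\mathit{pts}(f))|\le r$ for all $f$. Moreover, the valuation $(w_0,w_1)\mapsto(0,1)$ for $Q'$ yields facts $f_0,\dots,f_r$ with $\mathit{pts}(f_i)=A_i$.

(if) Let $c$ be a separating schedule. Fix a node $\kappa$ and a map $\pi:\mathbf{dom}\to\{0,1\}$ that fixes $0$ and $1$. Put $P(f)=c(\mathit{pts}(\pi(f)))$ if this set is nonempty, and $P(f)=\{\kappa\}$ otherwise. This is an $\mathcal R_r$-policy.

Let $V$ be a valuation for $Q$. If $\pi\circ V=V_v$ for some point $v$, then $V(Q)$ meets at $c(v)$. Otherwise, no fact of $\pi(V(Q))$ begins with $(0,1)$, and $V(Q)$ meets at $\kappa$. So $Q$ is parallel-correct. But $P(f_i)=c(A_i)$, so $Q'$ is not.

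(only-if) Let $Q$ be parallel-correct under an $\mathcal R_r$-policy $P$, and suppose that $V'(Q')$ meets nowhere. Then $V'(w_0)\ne V'(w_1)$, since otherwise a constant valuation for $Q$ would cover $V'(Q')$. After renaming values, we may assume $V'(Q')=\{f_0,\dots,f_r\}$.

For each point $v$, let $c(v)$ be a node at which $V_v(Q)$ meets. Then $c(\mathit{pts}(f))\subseteq P(f)$ for all $f$. Hence $c$ is a separating schedule. ∎

#### A.2.2 One copy

The following reduction is in the style of the one for inclusion dependencies [6]. It uses the fact that deterministic computations may be followed in both directions [11].

**Proposition A.5.** For $r=1$, it is PSPACE-hard to decide that a link system has no separating schedule.

*Proof.* Take a deterministic Turing machine that works on $n$ binary tape cells, a configuration $s$, and a halting configuration $t$. Deciding whether $s$ leads to $t$ is PSPACE-hard.

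A point consists of $n$ tape bits and a binary tag that encodes the state and head position. Consider a move with given state, head position $h$ and scanned bit. It becomes a link in which $Z$ contains the tape bits other than bit $h$. The assignments $\alpha$ and $\beta$ give the tag and bit $h$ before and after the move. The anchors are $(\emptyset,s,s)$ and $(\emptyset,t,t)$.

All cells are singletons, and the groups of the other links are the pairs of consecutive configurations. So a separating schedule exists exactly if $s$ and $t$ lie in different components of the undirected configuration graph. If $u'$ is the successor of $u$, then $u$ leads to $t$ exactly if $u'$ does. Thus the component of $t$ consists of the configurations leading to $t$. ∎

#### A.2.3 Two or more copies

**Proposition A.6.** For every fixed $r\ge2$, it is NEXPTIME-hard to decide whether a link system has a separating schedule.

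*Proof.* We reduce from the following NEXPTIME-complete tiling problem [5, 7]. The input consists of tiles $1,\dots,m$, relations $H_1,H_2\subseteq\{1,\dots,m\}^2$, and a list of tiles $t_0,\dots,t_{n-1}$. Let $G=\{0,\dots,2^n-1\}^2$, $e_1=(1,0)$ and $e_2=(0,1)$. The question is whether some $\tau:G\to\{1,\dots,m\}$ satisfies

- $\tau(i,0)=t_i$ for $i<n$, and
- $(\tau(g),\tau(g+e_d))\in H_d$ whenever $g,g+e_d\in G$.

We translate this first into Boolean constraints, then into a colouring problem, and finally into a link system.

**Boolean constraints.** At each $g\in G$, introduce variables $T_1(g),\dots,T_m(g)$ and $U_1(g),\dots,U_{m-1}(g)$. Let $U_0(g)$ be the constant $0$ and $U_m(g)$ the constant $1$. Writing NAE for "not all equal", we impose:

- (N1) $\mathrm{NAE}(U_{t-1}(g),T_t(g),\neg U_t(g))$, for $1\le t\le m$;
- (N2) $\mathrm{NAE}(T_t(g),T_{t'}(g+e_d),1)$, for $(t,t')\notin H_d$ and $g+e_d\in G$;
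- (N3) $\mathrm{NAE}(T_{t_i}(g),0,0)$, for $g=(i,0)$ and $i<n$;
- (N4) $\mathrm{NAE}(Y(g),\neg Y(g),b)$ with the arguments in all six orders, for every variable $Y(g)$ and $b\in\{0,1\}$.

The constraints (N4) are tautologies, needed only in the next step.

A tiling yields a solution: let $T_t(g)$ express $\tau(g)=t$, and let $U_t(g)$ express $\tau(g)\le t$. Conversely, in a solution every $g$ has some $t$ with $U_{t-1}(g)=0$ and $U_t(g)=1$. Then $T_t(g)=1$ by (N1). At each position choose a tile whose variable is true, taking the prescribed tile where (N3) applies. By (N2), this is a tiling.

**A colouring problem.** We define a hypergraph. At each position $g$, it has *palette* vertices $p_0(g),\dots,p_r(g)$. It also has three vertices $\ell^0,\ell^1,\ell^2$ for each literal $\ell$ at $g$. For a constant $b$ in a constraint at $g$, let $b^i$ denote $p_{(i+b)\bmod3}(g)$. The edges are:

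- (E1) $\{\ell^i\}\cup\{p_j(g)\mid j\ne h\}$, for each literal $\ell$ at $g$, each $i\in\{0,1,2\}$, and each $h\in K\setminus\{i,(i+1)\bmod3\}$;
- (E2) $\{\ell_0^0,\ell_1^1,\ell_2^2\}\cup\{p_j(g)\mid 3\le j\le r\}$, for each constraint $\mathrm{NAE}(\ell_0,\ell_1,\ell_2)$ at $g$.

A map $\chi$ from vertices to $K$ is *proper* if $\chi(p_j(g))=j$ for all $j,g$ and no edge is rainbow. The encoding of NAE by three overlapping pairs of colours also appears in [14, Section 4].

We claim that a proper colouring exists exactly if the constraints have a solution. Given the palette colours, the edges (E1) say precisely that $\ell^i$ has colour $(i+b)\bmod3$ for some $b\in\{0,1\}$. Call $b$ its *bit*. A constant $b^i$ likewise has bit $b$.

An edge (E2) is rainbow exactly if its three bits are equal. Indeed, equal bits give the colours $0,1,2$ in some order. Otherwise, a bit 1 is cyclically followed by a bit 0, and these two vertices have the same colour. A solution thus gives a proper colouring, in which each $\ell^i$ has the truth value of $\ell$ as its bit.

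Conversely, take a proper colouring. The edges for (N4) force $Y^i$ and $(\neg Y)^j$ to have different bits whenever $i\ne j$. Any two of $Y^0,Y^1,Y^2$ therefore differ from a common vertex and have the same bit. All $(\neg Y)^j$ have the opposite bit. So the bits define a truth assignment, which is a solution. This proves the claim.

The hypergraph has a short description. A vertex consists of one of polynomially many *names* and a position. The edges arise from polynomially many *templates*. Each template lists at most $r+1$ names with offsets in $\{0,e_1,e_2\}$. It is placed at every position or, for (N3), at one position. When placing a template, we drop vertices outside $G$. Such a shortened edge has at most $r$ vertices and imposes no condition.

**The link system.** A point is the binary encoding of a tuple $(\sigma,g,y_1,\dots,y_r)$. Here $\sigma$ is a *tag*, $g\in G$ is a position, and each *selector* $y_i$ is a subset of $K$, encoded by $r+1$ bits. There is a tag $\mathit{base}$, a tag for each name, and a tag for each template. Other tag values are unused.

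A *block* is the set of points with a given tag and position. In particular, each vertex and each placed template has its own block. A *slab* is the subset of a block obtained by fixing one selector.

To *attach* a point $v$ to a slab $B$ means to make $\{v\}\cup B$ a group. A single attachment takes one link with $Z=\emptyset$.

We also use families of attachments. In a family, the tags and selector values are fixed, the point has position $g$, and the slab has position $g+\Delta$. Here $\Delta\in\{0,\pm e_1,\pm e_2\}$ is fixed, and $g$ ranges over all positions with $g+\Delta\in G$. Such a family is exactly the set of groups of at most $n$ links:

- For $\Delta=0$, one link suffices, with the position bits as $Z$.
- For $\Delta=\pm e_d$, note that consecutive $n$-bit numbers have the form $z01^k$ and $z10^k$. Use one link for each $k<n$, where $Z$ consists of the bits of $z$ and those of the other coordinate.

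All cells of these links are singletons or slabs.

In the block with tag $\mathit{base}$ and position $(0,0)$, let $D_i^h$ be the slab $y_i=\{h\}$. Put $B_0=D_1^0$ and $B_h=D_h^h$ for $1\le h\le r$. The groups of the anchors are
$$A_0=B_0,\qquad A_h=B_h\cup D_{h+1}^h\quad(0<h<r),\qquad A_r=B_r.$$
Each is a union of two possibly equal slabs, and hence the group of a link with $Z=\emptyset$ whose cells are slabs. We name some points of this block:

- for $j\in K$, the point $b_j$ has the selectors $\{0\},\dots,\{j-1\},\{j+1\},\dots,\{r\}$, in this order;
- for $1\le j\le r$, the point $b'_j$ has $y_j=\{0\}$ and $y_i=\{i\}$ for $i\ne j$.

For a vertex $u$, let $B(u)$ be the slab $y_1=\emptyset$ of its block. It is a cell of the anchor for $A_0$, as is every slab that fixes $y_1$. For $J\subseteq K$, let $u[J]\in B(u)$ be the point with $y_2=J$ and all other selectors empty.

We make the following attachments.

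- (L1) For $1\le j\le r$, attach $b'_j$ to $B_0$.
- (L2) For all $g$ and all $i,j,h\in K$ with $j\ne i$ and $h\ne i$, attach $p_j(g)[\{i\}]$ to $B(p_h(g-e_d))$ whenever $g-e_d\in G$. If $g=(0,0)$, attach it to $B_h$.
- (L3) For each vertex $u$ at $g$, each two-element set $J\subseteq K$ and each $h\in K\setminus J$, attach $u[J]$ to $B(p_h(g))$.
- (L4) For each placed template, take the point of its block whose selectors are all empty. Attach it to $B(u)$ for every vertex $u$ of the edge.

These are polynomially many single attachments and families, so the system can be computed in polynomial time.

**Correctness.** We show that a separating schedule exists if and only if a proper colouring exists.

(if) Given a proper colouring $\chi$, define $c$ with values in $K$ as follows.

- In a block with tag $\mathit{base}$, take the least $h$ such that no selector equals $\{h\}$.
- In the block of a vertex $u$, take the least element of $y_2\setminus\{\chi(u)\}$. If there is none, take the least element of $K\setminus\{\chi(u)\}$.
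- In the block of a placed template, take a fixed colour that is missing from its edge.
- In all other blocks, take $0$.

On every slab, $c$ omits a value. On a base slab $y_i=\{h\}$, it omits $h$. On any other base slab, at most $r-1$ selectors are singletons, so it omits $r$. On the block of $u$, it omits $\chi(u)$. On the remaining blocks it is constant.

In particular, $c$ omits $h$ on $A_h$. So each anchor group receives at most $r$ nodes, and no node is common to all of them.

It remains to check that an attached point avoids the value just identified for its slab.

- For (L1), the point $b'_j$ has a selector $\{0\}$, so $c(b'_j)\ne0$.
- For (L2), the point has value $i$, and $i\ne h$.
- For (L3), the value of the point lies in $J$, and $h\notin J$.
- For (L4), the value of the point differs from $\chi(u)$ by its choice.

Thus $c$ is a separating schedule.

(only-if) Let $c$ be a separating schedule. We have $b_j\in A_h$ for all $h\ne j$: the point $b_j$ lies in $D_{h+1}^h$ if $h<j$, and in $D_h^h$ if $h>j$. By Lemma 3.1, we can rename the nodes so that
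$$c(b_j)=j\quad\text{and}\quad c(A_h)=K\setminus\{h\}\qquad\text{for all }j,h\in K.$$

Say that a slab $B$ *has colour $h$* if $c(B)=K\setminus\{h\}$. Such a slab already receives $r$ nodes, which gives the following rule.

> $(\ast)$ If $v$ is attached to a slab of colour $h$, then $c(v)\in K\setminus\{h\}$.

*Each $B_h$ has colour $h$.* This holds for $B_0=A_0$. By (L1) and $(\ast)$, $c(b'_j)\in K\setminus\{0\}$. Also, $b'_j\in B_h\subseteq A_h$ for all $h\notin\{0,j\}$. Hence $c(b'_j)=j$. For $h\ge1$, the slab $B_h\subseteq A_h$ contains $b_0$ and all $b'_j$ with $j\ne h$, so it has colour $h$.

*Each $B(p_j(g))$ has colour $j$.* We use induction on the sum of the coordinates of $g$. Let $i\ne j$. By (L2), the point $p_j(g)[\{i\}]$ is attached to slabs of all colours other than $i$. By $(\ast)$, its value is $i$. So $c(B(p_j(g)))\supseteq K\setminus\{j\}$, and equality holds because this slab is a cell.

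*Each $B(u)$ has a colour.* Let $J\subseteq K$ have two elements. Since $r\ge2$, the set $K\setminus J$ is nonempty. By (L3) and $(\ast)$, we get $c(u[J])\in J$. So $c(B(u))$ intersects every two-element subset of $K$ and thus contains at least $r$ elements of $K$. As $B(u)$ is a cell, it has a colour, which we call $\chi(u)$.

Finally, suppose that an edge is rainbow under $\chi$. By (L4), some point is then attached to slabs of all $r+1$ colours, contradicting $(\ast)$. Hence $\chi$ is proper. ∎
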